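# Entropic Martingale Transport and the Schrödinger Problem for the Kähler–Ricci Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specific relative entropy allows Schrödinger's problem to be posed with the volatility as the control. We solve this problem for conformal martingales on an arbitrary compact Kähler manifold. The reference process is Brownian motion along a smooth Kähler–Ricci flow on $[0,T]$. For every initial law $\mu$ and every final law $\nu$ with an $L^p$ density, $p>1$, there is a unique minimiser. It is Brownian motion along another Kähler–Ricci flow in the same classes, which is smooth on $(0,T]$. If $p>2$, this flow starts from a Hölder continuous potential, and it is the only flow with continuous potentials in these classes whose conjugate heat flow carries $\mu$ to $\nu$. In particular, every probability density in $L^p$, $p>2$, is the conjugate heat kernel, at a prescribed base point, of exactly one such flow. No curvature condition is needed. The initial metric may be degenerate.

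**Keywords:** Semi-Martingale Optimal Transport, Specific Relative Entropy, Schrödinger Problem, Kähler–Ricci Flow, Conjugate Heat Kernel

### Notations

$M$ is a compact connected Kähler manifold of complex dimension $n$, and $dd^c=i\partial\bar\partial$. We fix a smooth solution $(\bar\omega_t)_{t\in[0,T]}$ of the Kähler–Ricci flow $\partial_t\bar\omega_t=-\mathrm{Ric}(\bar\omega_t)$. It exists, for any Kähler form $\bar\omega=\bar\omega_0$, whenever $[\bar\omega]-2\pi Tc_1(M)$ is a Kähler class [20].

We write $\bar\omega_t[u]=\bar\omega_t+dd^cu$. All volume forms are divided by $\int\bar\omega^n$, so that $dV=\bar\omega^n$ is a probability measure. The measure $|E|$ of a set and the norms $\|\cdot\|_p$ refer to $dV$.

For $\omega=ig_{j\bar k}dz^j\wedge d\bar z^k$ we set $\Delta=g^{j\bar k}\partial_j\partial_{\bar k}$ and $R=\mathrm{tr}_\omega\mathrm{Ric}(\omega)$. Gradients and Hessians refer to the Riemannian metric whose Laplacian is $\Delta$. With this normalisation a Kähler–Ricci flow is a Ricci flow with scalar curvature $R$.

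The time of a flow is $t$, and the time of a process is $s=T-t$.

## 1 Introduction

In Schrödinger's problem [2], a reference diffusion is corrected by a drift so that it meets two prescribed marginals. The volatility cannot be changed, since the relative entropy would become infinite. Benamou, Chazareix, Hoffmann, Loeper and Vialard [1] removed this restriction by adding Gantert's specific relative entropy [3] to semi-martingale optimal transport [4]. For a covariance $a$ and the identity as reference, the cost is proportional to $\mathrm{tr}\,a-d-\log\det a$. They proved that an entropic time discretisation converges to this problem, with bounds imposed on the coefficients and with soft marginal constraints.

The Hamiltonian of this cost is a $\log\det$. For martingales that respect a complex structure, the Hamilton–Jacobi–Bellman equation is therefore the Kähler–Ricci flow, and the Fokker–Planck equation is Perelman's conjugate heat equation. The Schrödinger system for the cost of [1] thus becomes a geometric question:

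*Given two probability measures on $M$, is there a Kähler–Ricci flow in a given class whose conjugate heat flow carries one to the other?*

Our main result, Theorem 3, answers this for an arbitrary first measure and a second measure with an $L^p$ density, $p>1$. The marginals are imposed exactly, and no bound is imposed on the volatility.

The main difficulty is that maximising sequences for the dual problem could develop logarithmic poles, which the flow does not remove instantly [23]. Proposition 6 shows that this cannot happen unless the conjugate heat flow concentrates on the poles. A pointwise inequality then bounds the initial volume form by the square of the final density. The argument is outlined in Section 3.2 and the details are in the Appendix. Section 4 gives the dual formulation and returns to real martingales.

The closest works on the probabilistic side are those of Backhoff and Beiglböck [6] and of Backhoff, Wang and Zhang [7]. They minimise the same cost from a point to the vertices of a simplex, in [7] by means of an elliptic real Monge–Ampère equation. The multidimensional specific entropy is studied in [5], and the structure theorem for a quadratic volatility cost is in [8]. Conformal martingales on complex manifolds go back to Schwartz [10], and the control representation of the complex Monge–Ampère operator to Gaveau [9].

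On the geometric side, Brownian motion and optimal transport along a *given* Ricci flow are studied in [11, 12], and flows from *given* singular data in [21, 22, 23]. We know of no earlier result in which the flow is the unknown and its conjugate heat kernel is prescribed. We borrow Perelman's differential Harnack identity [13], the use of auxiliary Monge–Ampère equations [25, 27], a subsolution modelled on [22], and integral estimates modelled on those of Chen and Cheng [24].

## 2 Background

### 2.1 Kähler–Ricci flows and conjugate heat flows

A *flow* is a smooth function $\varphi$ on $(0,T]\times M$ such that
$$\omega_t:=\bar\omega_t[\varphi_t]>0,\qquad \partial_t\varphi=F:=\log\frac{\omega_t^n}{\bar\omega_t^n}.\tag{1}$$
Up to an additive constant, this is the same as a Kähler–Ricci flow on $(0,T]$ with $\omega_t\in[\bar\omega_t]$. The flow is *continuous* if $\varphi$ extends continuously to $t=0$. It is *regular* if $\varphi$ extends smoothly and $\omega_0>0$.

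Put $\sigma=\mathrm{tr}_{\omega_t}\bar\omega_t$ and $S=\sigma-n+F$. Then $S=\sum(a_j-1-\log a_j)\ge0$, where the $a_j$ are the eigenvalues of $\bar\omega_t$ relative to $\omega_t$. We use the standard relations
$$\partial_t\omega_t^n=-R\,\omega_t^n,\qquad \partial_tF=\bar R-R,\qquad R\ge-n/t,\tag{2}$$
$$(\partial_t-\Delta)\varphi=S,\qquad |(\partial_t-\Delta)F|\le C(1+\sigma),\qquad \sigma+|F|\le C(1+S).\tag{3}$$
The integrals $\int\omega_t^n$, $\int\sigma\,\omega_t^n$, $\int R\,\omega_t^n$ and $\int\mathrm{tr}_{\bar\omega}\omega_t\,dV$ are cohomological, hence bounded independently of the flow.

The *conjugate heat flow* of a probability measure $\mu$ is the weakly continuous family $(\mu_t)$ with $\mu_T=\mu$ such that, for all smooth $\xi$,
$$\frac d{dt}\int\xi\,d\mu_t=\int(\partial_t-\Delta)\xi\,d\mu_t.\tag{4}$$
For $t<T$ we have $\mu_t=v\,\omega_t^n$, where $v=e^{-f}$ is smooth, positive, and solves $-\partial_tv=\Delta v-Rv$. The flow *carries $\mu$ to $\nu$* if $\mu_t\to\nu$ weakly as $t\to0$. For a regular flow we write $\mu_0=\rho_0\,dV$.

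The following known results will be used.

**Theorem 1.** *There is $\alpha>0$ such that the following hold, uniformly in $t\in[0,T]$.*

i) [15] *If $\bar\omega_t[u]\ge0$ and $\sup u=0$, then $\int e^{-\alpha u}dV\le C$.*

ii) [16, 17, 18] *Let $g>0$ be smooth, with $\int g\,\bar\omega_t^n=\int\bar\omega_t^n$. There is a smooth $u$ with $\sup u=0$, $\bar\omega_t[u]>0$ and $\bar\omega_t[u]^n=g\,\bar\omega_t^n$. For $q>1$ we have $\|u\|_\infty\le C_q\|g\|_q^{1/n}$, and a Hölder norm of $u$ is bounded in terms of $\|g\|_q$.*

iii) [19] *If $\log g$ is bounded in $W^{1,q}$ with $q>2n$, then $u$ is bounded in $W^{3,q}$.*

iv) [20, 21, 22] *Every smooth $\varphi_0$ with $\bar\omega[\varphi_0]>0$ generates a regular flow, and (1) obeys the comparison principle. If $t_0<t_1$, a bound on $\|\varphi_{t_0}\|_\infty$ gives bounds on all derivatives of $\varphi$, and a positive lower bound on $\omega_t$, on $[t_1,T]$.*

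We call $u$ in ii) the *potential of $g$*. Since constants solve (1), $\max\varphi_t$ is nonincreasing and $\min\varphi_t$ is nondecreasing.

### 2.2 Conformal martingales and specific relative entropy

A law $\mathbb P$ on $C([0,T];M)$ is a *conformal martingale* if there is a progressively measurable, nonnegative Hermitian tensor $a_s=(a_s^{j\bar k})$ at $X_s$, almost surely integrable in $s$, such that
$$\xi(X_s)-\int_0^sa_r^{j\bar k}\,\partial_j\partial_{\bar k}\xi(X_r)\,dr$$
is a local martingale for every smooth $\xi$. Its specific relative entropy with respect to a flow $\omega_t$, with coefficients $g_t$, is defined as
$$\mathcal S(\mathbb P\,|\,\omega)=\mathbb E_{\mathbb P}\int_0^T\Big(\mathrm{tr}(a_sg_{T-s})-n-\log\det(a_sg_{T-s})\Big)ds\in[0,\infty].$$
This is the functional of [1]. The factor $\frac12$ is absent because each eigenvalue occurs twice in the real covariance.

The *Brownian motion of a flow* is the diffusion on $[0,T)$ with generator $\Delta_{\omega_{T-s}}$ and initial law $\mu$. Its law at time $s$ is $\mu_{T-s}$. Its entropy relative to $\bar\omega$ is $\int_0^T\!\int S\,d\mu_t\,dt$. If this is finite, so is $\int_0^T\!\int\sigma\,d\mu_t\,dt$. The process then converges at $s=T$ and is a conformal martingale on $[0,T]$. By (3) and (4), this is the case for every continuous flow.

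**Proposition 2.** *If $\varphi$ is a continuous flow and $\mathcal S(\mathbb P|\bar\omega)<\infty$, then*
$$\mathcal S(\mathbb P|\bar\omega)=\mathcal S(\mathbb P|\omega)+\mathbb E\,\varphi_T(X_0)-\mathbb E\,\varphi_0(X_T).$$

*Proof.* By (1), the integrand of $\mathcal S(\mathbb P|\omega)$ minus that of $\mathcal S(\mathbb P|\bar\omega)$ equals $a^{j\bar k}\varphi_{j\bar k}-\partial_t\varphi$. This is the drift of $\varphi_{T-s}(X_s)$. Finite entropy makes $a$ integrable in expectation, so we may take expectations in Itô's formula on $[0,T-t]$. Now let $t\to0$, using monotone convergence and the continuity of $\varphi$. ∎

## 3 The Schrödinger problem for the Kähler–Ricci flow

### 3.1 Primal formulation and main result

We consider
$$\inf\big\{\mathcal S(\mathbb P|\bar\omega):\ \mathbb P\text{ a conformal martingale},\ X_0\sim\mu,\ X_T\sim\nu\big\}.\tag{V}$$

**Theorem 3.** *Let $\mu$ be any probability measure on $M$, and let $\nu=\rho\,dV$ be a probability measure with $\rho\in L^p$, $1<p<\infty$.*

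i) *Problem (V) has a finite value and a unique minimiser $\mathbb P^*$. It is the Brownian motion of a flow $\varphi$ that carries $\mu$ to $\nu$. Every admissible $\mathbb P$ satisfies*
$$\mathcal S(\mathbb P|\bar\omega)\ge\mathcal S(\mathbb P|\omega)+\mathcal S(\mathbb P^*|\bar\omega).\tag{5}$$

ii) *If $p>2$, this flow is continuous, $\varphi_0$ is Hölder continuous, and*
$$\bar\omega[\varphi_0]^n\le C\rho^2\,dV\tag{6}$$
*in the sense of Bedford and Taylor. The constant depends only on the reference flow, $p$ and $\|\rho\|_p$. Equality holds in (5). Up to a constant, $\varphi$ is the only continuous flow that carries $\mu$ to $\nu$.*

Taking $\mu=\delta_x$ gives a purely geometric statement.

**Corollary 4.** *Fix $x\in M$, a Kähler class, and a time $T$ below the existence time of the Kähler–Ricci flow in that class. Every probability measure with an $L^p$ density, $p>2$, is the conjugate heat kernel measure at time $0$, based at $(x,T)$, of exactly one Kähler–Ricci flow with continuous potentials starting in that class.*

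**Remark 1.** Some assumption on $\nu$ is necessary. Suppose $\mu=dV$ and (V) is finite. Itô's formula gives $\int u\,d\nu\ge\int u\,dV-C$ for all smooth $u$ with $\bar\omega[u]\ge0$. By monotone approximation, $\nu$ does not charge pluripolar sets.

**Remark 2.** Degenerate initial metrics cannot be avoided: by (6), $\omega_0^n$ vanishes wherever $\rho$ does. We do not prove that the flow is regular when $\rho$ is smooth and positive.

### 3.2 Proof of the main result

The proof rests on four intermediate results. The first is a form of Perelman's Harnack inequality. For versions valid for all positive solutions, see also [14].

**Lemma 5 (Harnack inequality).** *For every regular flow and every $\mu$, we have on $[0,7T/8]\times M$*
$$|\nabla f|^2\le2\partial_tf+R+C,\qquad \partial_t(F-2f)\le C,\qquad(\partial_t-\Delta)\log v\le C,\tag{7}$$
*where $C$ depends only on the reference flow.*

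*Proof.* Appendix A.1.

The next estimate is the core of the argument.

**Proposition 6 (No concentration).** *Let $\varphi$ be a regular flow with $\sup\varphi_0=0$, and suppose that $\int e^{-\beta\varphi_0}d\mu_0\le\Lambda$ for some $\beta>0$. Then, with constants depending only on the reference flow, $\beta$ and $\Lambda$:*

i) $\int_0^T\!\int S\,d\mu_t\,dt\le C$;

ii) *for each $t\in(0,T]$, we have $\varphi_t\ge-C(t)$ and $\int e^{-\varphi_0/t}dV\le C(t)$;*

iii) $e^{F_0}\le C\rho_0^2$;

iv) $\int|F_0|\,d\mu_0\le C+4\int\log^+\!\rho_0\,d\mu_0$.

*Proof.* Appendix A.2.

By Hölder's inequality and Theorem 1 i), a bound on $\|\rho_0\|_p$ implies the hypothesis, with $\beta=\alpha(1-1/p)$.

**Lemma 7 (Density).** *For $\mu$ and $\rho$ as in Theorem 3, there are regular flows $\varphi^j$ such that $\rho_0^j\to\rho$ in $L^p$.*

*Proof.* Appendices A.3 and A.4.

**Lemma 8 (No final jump).** *For smooth $\xi$, we have $\int\xi\,d\mu_t\to\int\xi\,d\mu_0$ as $t\to0$, uniformly over regular flows with $\|\rho_0\|_p\le\Lambda$.*

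*Proof.* Appendix A.5.

**Main steps of the proof.**

**Step 1: compactness.** Take $\varphi^j$ from Lemma 7, with $\sup\varphi_0^j=0$. By Proposition 6 ii) and Theorem 1 iv), a subsequence converges to a flow $\varphi$, smoothly on compact subsets of $(0,T]\times M$. Hence $\mu_t^j\to\mu_t$ for each $t>0$.

**Step 2: admissibility.** By Lemma 8, $\varphi$ carries $\mu$ to $\nu$. Let $\mathbb P^j$ and $\mathbb P^*$ be the Brownian motions of $\varphi^j$ and $\varphi$. Fatou's lemma and Proposition 6 i) give
$$\mathcal S(\mathbb P^*|\bar\omega)\le\liminf_j\mathcal S(\mathbb P^j|\bar\omega)<\infty.$$
So $\mathbb P^*$ is admissible in (V).

**Step 3: optimality.** Let $\mathbb P$ be admissible with finite entropy. Apply Proposition 2, with the flow $\varphi^j$, to $\mathbb P$ and to $\mathbb P^j$. Subtracting,
$$\mathcal S(\mathbb P|\bar\omega)=\mathcal S(\mathbb P|\omega^j)+\mathcal S(\mathbb P^j|\bar\omega)+\int\varphi_0^j(\rho_0^j-\rho)\,dV.$$
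The last term tends to zero, since $\varphi_0^j$ is bounded in every $L^q$, $q<\infty$. Fatou's lemma gives (5).

A minimiser must therefore satisfy $\mathcal S(\mathbb P|\omega)=0$, that is, $a_s=g_{T-s}^{-1}(X_s)$. This martingale problem has smooth elliptic coefficients on $[0,T)$, so $\mathbb P=\mathbb P^*$. This proves i).

**Step 4: the initial potential.** Let $p>2$. By Proposition 6 iii), $e^{F_0^j}\le C(\rho_0^j)^2$ is bounded in $L^{p/2}$. By Theorem 1 ii), a subsequence of $\varphi_0^j$ converges uniformly to a Hölder function. By comparison, $\varphi^j$ converges uniformly on $[0,T]\times M$, so $\varphi$ is continuous. The Monge–Ampère operator is continuous under uniform convergence, which gives (6). Proposition 2 gives equality in (5).

**Last step: uniqueness.** Let $\varphi'$ be a continuous flow that carries $\mu$ to $\nu$. Its Brownian motion is admissible, and is a minimiser by Proposition 2. It therefore equals $\mathbb P^*$. Since $\mu_t$ has full support for $0<t<T$, we get $\omega_t'=\omega_t$. By (1), $\varphi'-\varphi$ is constant. ∎

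## 4 Dual formulation and the real case

For a continuous flow $\psi$, set $J(\psi)=\int\psi_T\,d\mu-\int\psi_0\,d\nu$.

**Proposition 9.** *If $p>2$, the value of (V) is the maximum of $J$ over continuous flows. Up to a constant, the only maximiser is the flow of Theorem 3.*

*Proof.* Proposition 2 gives $J(\psi)=\mathcal S(\mathbb P^*|\bar\omega)-\mathcal S(\mathbb P^*|\bar\omega[\psi])$. The last term vanishes exactly when $\bar\omega_t[\psi_t]=\omega_t$ for all $t$. ∎

The martingale case of the problem in [1] is recovered on a flat torus.

**Corollary 10.** *Let $\mu,\nu$ be probability measures on $\mathbb T^d$, where $\nu$ has an $L^p$ density with $p>2$. Consider the driftless Itô processes from $\mu$ to $\nu$ on $[0,T]$, with covariance $a_s$. The cost $\frac12\mathbb E\int_0^T(\mathrm{tr}\,a_s-d-\log\det a_s)\,ds$ has a unique minimiser in law. It is given by*
$$a_s=(I+D^2\phi_{T-s})^{-1}(X_s),\qquad\partial_t\phi=\tfrac12\log\det(I+D^2\phi),$$
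*where $\phi$ is continuous on $[0,T]\times\mathbb T^d$ and smooth for $t>0$.*

*Proof.* Apply Theorem 3 on $\mathbb C^d/(\mathbb Z^d+i\mathbb Z^d)$, with $\bar g=\frac12I$ and marginals $\mu\otimes dy$ and $\nu\otimes dy$. By uniqueness, $\varphi$ does not depend on $y=\mathrm{Im}\,z$. Put $\phi=\varphi/2$. The real part of the Brownian motion has the stated covariance. The proof of Proposition 2 applies to real processes, with $\phi$ in place of $\varphi$, and gives optimality and uniqueness. ∎

## Appendix

### A.1 Proof of Lemma 5 [Harnack inequality]

Let $W=2\Delta f-|\nabla f|^2+R$. Since $\partial_tf=-\Delta f+|\nabla f|^2-R$, we have
$$W=|\nabla f|^2-2\partial_tf-R=(\partial_t-\Delta)\log v.$$
In view of (2), all three claims follow from an upper bound on $W$. Perelman's identity [13] reads
$$(-\partial_t-\Delta)W+2\langle\nabla f,\nabla W\rangle=-2|\mathrm{Ric}+\nabla^2f|^2\le-\tfrac1n(R+\Delta f)^2.$$
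Put $Q=W-2n/T$. For $t\ge T/2$, (2) gives
$$R+\Delta f=\tfrac12(W+|\nabla f|^2+R)\ge Q/2.$$
So the right side of the identity is at most $-Q^2/(4n)$ where $Q\ge0$. For any $T'<T$, the maximum principle, run backwards from $T'$, gives $Q\le4n/(T'-t)$ on $[T/2,T')$. Hence $W\le34n/T$ at $t=7T/8$. The same identity propagates this bound to all earlier times. ∎

### A.2 Proof of Proposition 6 [No concentration]

Fix $\tau\le T/8$ so small that $\bar\omega_{t'}\ge\frac34\bar\omega_t$ whenever $|t-t'|\le\tau$. The main task is to show that $\varphi_{4\tau}\ge-C$. Constants may depend on $\tau$.

**Dissipation.** We have $\varphi\le0$. Apply (3) and (4) to $e^{-\beta\varphi}$:
$$\int e^{-\beta\varphi_T}d\mu+\int_0^T\!\!\int e^{-\beta\varphi}\big(\beta S+\beta^2|\nabla\varphi|^2\big)\,d\mu_t\,dt\le\Lambda.\tag{8}$$
This proves i), and by (3),
$$\int_0^T\!\!\int(\sigma+|F|)\,d\mu_t\,dt\le C.\tag{9}$$
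It also gives $\sup\varphi_T\ge-C$, and hence $\|\varphi_T\|_1\le C$.

By (2), $\partial_tF\le n/t+C$. Compare $F_t$ with its time averages on $[0,t]$ and on $[t,T]$. For $t\in[\tau,5\tau]$ this yields
$$-C(1+|\varphi_T|)\le F_t\le C_0(1+|\varphi_0|),\qquad\text{so}\quad\|F_t\|_1\le C.\tag{10}$$
Since $R\ge-n/\tau$ on this interval and $R=\bar R-\partial_tF$, we also have
$$\int_\tau^{4\tau}\!\!\int|R|\,dV\,dt+\int_\tau^{4\tau}\!\!\int|R|\,\omega_t^n\,dt\le C.\tag{11}$$

**A set on which $f$ is bounded.** Recall that $\mu_t=e^{F-f}\bar\omega_t^n$. Let
$$E_t=\{F_t\le C_1,\ F_t-f_t\ge-C_1\}.$$
By (9), we can choose $C_1$ so that $\int_{4\tau}^{5\tau}\mu_t(E_t)\,dt\ge\tau/2$. On $E_t$ we have $F-2f\ge-3C_1$. By (7), all the sets $E_t$ with $t\in[4\tau,5\tau]$ lie in a closed set
$$E'=\{(F-2f)(4\tau,\cdot)\ge-C\}.$$

Choose a smooth probability density $g$ with $0<g\le2/|E'|$ everywhere and $g\ge1/(2|E'|)$ on $E'$. Let $u$ be its potential for $\bar\omega$. Then $\|u\|_\infty\le C|E'|^{-1/(2n)}$. By the arithmetic–geometric mean inequality, $\mathrm{tr}_{\omega_t}\bar\omega[u]\ge c|E'|^{-1/n}$ on $E_t$. So (4) and (9) give
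$$c|E'|^{-1/n}\le\int_{4\tau}^{5\tau}\!\!\int(\mathrm{tr}_{\omega_t}\bar\omega+\Delta u)\,d\mu_t\,dt\le C+C|E'|^{-1/(2n)}.$$
Hence $|E'|\ge c$. For $C$ large, the set $E=E'\cap\{\varphi_0\ge-C\}$ still satisfies $|E|\ge c/2$. By (7) and (10),
$$f\le C\quad\text{on }[\tau,4\tau]\times E.\tag{12}$$

**Cut-off functions with small energy.** For $k\ge1$ larger than the constant in (12), let
$$\Theta=\min\{(f-k)^+,k\}.$$
Multiplying the first inequality of (7) by $1_{\{k<f<2k\}}$ gives, almost everywhere,
$$|\nabla\Theta|^2\le2\partial_t\Theta+|R|+C.\tag{13}$$
By (11), $\int_\tau^{4\tau}\!\int|\nabla\Theta|^2dV\,dt\le Ck$. Moreover $|\nabla\Theta|_{\bar\omega}\le(\mathrm{tr}_{\bar\omega}\omega_t)^{1/2}|\nabla\Theta|$, and $\Theta=0$ on $E$. The Cauchy–Schwarz inequality and the $L^1$ Poincaré inequality of $\bar\omega$ give
$$\int_\tau^{4\tau}\!\!\int\Theta\,dV\,dt\le C\sqrt k.\tag{14}$$

Fix $\eta\in C_c^\infty((\tau,4\tau);[0,1])$ with $\eta=1$ on $[2\tau,3\tau]$. Multiply (13) by $\eta$ and integrate by parts in $t$. By (11) and (14),
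$$\iint\eta|\nabla\Theta|^2dV\,dt\le C\sqrt k.$$
Let $K\ge1$ and $K'=C_0(1+K)$. By (10), $F\le K'$ on $\{\varphi_0\ge-K\}$. This set therefore contributes at most $Ce^{K'}\sqrt k$ to $\iint\eta|\nabla\Theta|^2\omega_t^n\,dt$.

On $\{\varphi_0<-K\}$ we integrate (13) in $t$ against $\eta\,\omega_t^n$ instead. At each point, by (2),
$$\int\eta\,\partial_t\Theta\;\omega_t^n\,dt=\int(k-\Theta)(\eta'-\eta R)\,\omega_t^n\,dt\le Ck\int_\tau^{4\tau}1_{\{f<2k\}}\,\omega_t^n\,dt.$$
Define
$$D(K,k)=\int_\tau^{4\tau}\omega_t^n\big(\{\varphi_0<-K,\ f_t<2k\}\big)\,dt.$$
Using (11) again, we have shown
$$\iint\eta|\nabla\Theta|^2\omega_t^n\,dt\le Ce^{K'}\sqrt k+Ck\,D(K,k).\tag{15}$$

**Choice of the levels.** Fix $\delta\in(0,1)$. For each $K$, choose an admissible $k=k(K,\delta)$ so large that

- $e^{K'}\le\delta\sqrt k$;
- for every $t$, the potential of any density $g\le2e^{K'}+1$ has sup norm at most $k$.

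Split according to whether $F\le L$, and use $\omega_t^n\le e^{2k}\mu_t$ on $\{f<2k\}$. By (9), for all $\tilde K,L>0$,
$$D(\tilde K,k)\le Ce^L/\tilde K+Ce^{2k}/L.$$
By (10), there is $C_2$ such that $|\{|F_t|\le C_2\}|\ge\frac12$ for $t\in[\tau,4\tau]$. We can now define levels $K_1<K_2<\dots$, independent of the flow, such that $K_1'\ge C_2$ and $D(K_{i+1},k(K_i,\delta))\le\delta$.

The sets $\{-K_{i+1}\le\varphi_0<-K_i\}$ are disjoint. So for some $i\le C/\delta$, the $i$-th set has measure at most $\delta$ for $\int_\tau^{4\tau}\omega_t^n\,dt$. Take $K=K_i$ and $k=k(K_i,\delta)$. Both are bounded in terms of $\delta$, and $D(K,k)\le2\delta$. By (14) and (15), the function $\Xi=1-\Theta/k$ satisfies
$$\iint\eta|\nabla\Xi|^2\omega_t^n\,dt\le\frac{C\delta}k,\qquad\int_\tau^{4\tau}\!\!\int(1-\Xi)\,dV\,dt\le C\delta.\tag{16}$$
Here, and up to (18), $C$ does not depend on $\delta$.

**Little volume is concentrated.** Let $\theta$ be smooth on $(0,\infty)$, with $\theta(r)=r$ for $r\le e^{K'}$ and $0<\theta(r)\le\min(r,2e^{K'})$. Let $m_t\in[0,1)$ be the average of $e^F-\theta(e^F)$ with respect to $\bar\omega_t^n$. Let $u_t$ be the potential of $\theta(e^F)+m_t$ for $\bar\omega_t$. Then $\|u_t\|_\infty\le k$.

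Since $\Delta u_t\ge-\sigma$, integration by parts against $u_t+k$ gives $\int|\nabla u_t|^2\omega_t^n\le Ck$. Likewise, testing $\Delta\varphi\ge-\sigma$ with $(\varphi+2k/\beta)^+$ gives
$$\int_{\{\varphi>-2k/\beta\}}|\nabla\varphi|^2\omega_t^n\le Ck.$$
On $\{\varphi\le-2k/\beta,\ f<2k\}$ we have $\omega_t^n\le e^{-\beta\varphi}\mu_t$, and (8) applies. Hence
$$\int_\tau^{4\tau}\!\!\int_{\{f<2k\}}|\nabla(u_t-\varphi_t)|^2\omega_t^n\,dt\le Ck.$$
Now $\Delta(u_t-\varphi_t)=\mathrm{tr}_{\omega_t}\bar\omega_t[u_t]-n$, and $\nabla\Xi=0$ almost everywhere outside $\{f<2k\}$. Integration by parts and (16) give
$$\iint\eta\,\Xi\,\big(\mathrm{tr}_{\omega_t}\bar\omega_t[u_t]-n\big)\,\omega_t^n\,dt\le C\sqrt\delta.\tag{17}$$

We bound the left side from below. On $\{F\le K'\}$, the arithmetic–geometric mean inequality gives
$$\mathrm{tr}_{\omega_t}\bar\omega_t[u_t]-n\ge n\big((1+m_te^{-F})^{1/n}-1\big)\ge0.$$
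This is at least $c\,m_t$ on $\{|F|\le C_2\}$, where also $\omega_t^n\ge c\,dV$. The set $\{F>K'\}$ lies in $\{\varphi_0<-K\}$, so it contributes at least $-nD(K,k)$. Using the second part of (16), we conclude that
$$\int_{2\tau}^{3\tau}m_t\,dt\le C\sqrt\delta.\tag{18}$$
Put $\kappa=\min(\frac14,\frac{\alpha\tau}2)$. We now fix $\delta$ so that $m_{t_0}<\kappa^n$ for some $t_0\in[2\tau,3\tau]$. From here on $K'$ is bounded by a constant.

**Lower bound for the potential.** All potentials in this paragraph refer to $\bar\omega_{t_0}$. Since $\sup\varphi_{t_0}\ge\sup\varphi_T\ge-C$, the set $\{\varphi_{t_0}\le-C_3\}$ has arbitrarily small measure for $C_3$ large. We can therefore find $C_3$ and a smooth density $0<g_1\le C$ with $g_1\ge2^{n+1}e^{K'}$ on that set. Let also
$$g_2=\kappa^{-n}\big(e^{F_{t_0}}-\theta(e^{F_{t_0}})\big)+1-\kappa^{-n}m_{t_0}.$$
Let $u_1,u_2\le0$ be the potentials of $g_1,g_2$. Then $u_1\ge-C$.

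At a minimum point of $\varphi_{t_0}-\frac12u_1-\kappa u_2$ we have
$$\omega_{t_0}\ge\tfrac12\bar\omega_{t_0}[u_1]+\kappa\,\bar\omega_{t_0}[u_2]+\tfrac14\bar\omega_{t_0},$$
so $e^F>2^{-n}g_1+\kappa^ng_2$ there. This forces $2^{-n}g_1<\theta(e^F)\le2e^{K'}$, and hence $\varphi_{t_0}>-C_3$ at that point. It follows that
$$\varphi_{t_0}\ge\kappa u_2-C\quad\text{on }M.$$

Let $u_3$ be the potential of $c\,e^{-\kappa u_2/\tau}$, where $c$ is the normalising constant. By Theorem 1 i), this density is bounded in $L^2$ and $c\ge1/C$. So $u_3$ is bounded. For $r=t-t_0\in[0,\tau]$, set
$$\psi_t=(1-r/\tau)\,\kappa u_2+\tfrac12u_3-C(1+r).$$
Then $\bar\omega_t[\psi_t]\ge\frac12\bar\omega_{t_0}[u_3]$ and $\partial_t\psi=-\kappa u_2/\tau-C$. For $C$ large, $\psi$ is thus a subsolution of (1), and $\psi_{t_0}\le\varphi_{t_0}$. By comparison, $\varphi_{t_0+\tau}\ge-C$. So $\varphi_t\ge-C$ for all $t\ge4\tau$.

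**Conclusion.** Since $\tau$ can be arbitrarily small, the first part of ii) follows. The second follows from $-\varphi_0/t=-\varphi_t/t+\frac1t\int_0^tF$, Jensen's inequality, and $\int e^FdV\le C$.

By Theorem 1 iv), the flow is uniformly smooth on $[T/4,T]$. As $\mu_t$ has mass one, the classical parabolic Harnack inequality gives $v_{T/2}\ge c$. So $F-2f\ge-C$ at time $T/2$, and by (7) also at time $0$. Since $F_0-2f_0=2\log\rho_0-F_0$, this is iii).

Finally, (3), (4) and (9) give $\int F_0\,d\mu_0\ge\int F_{T/2}\,d\mu_{T/2}-C\ge-C$. Together with $|F_0|=2F_0^+-F_0$ and iii), this proves iv). ∎

### A.3 A regularised equation

Let $\rho$ be a smooth positive probability density, and let $\varepsilon\in(0,1]$. We recall the Aubin–Yau inequality [16]: there is $B$, depending only on $\bar\omega$, such that every Kähler form $\omega$ satisfies
$$\Delta\log\mathrm{tr}_{\bar\omega}\omega\ge-\frac{\mathrm{tr}_{\bar\omega}\mathrm{Ric}(\omega)}{\mathrm{tr}_{\bar\omega}\omega}-B\,\mathrm{tr}_\omega\bar\omega.\tag{19}$$
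Fix $A\ge|B|+1$ with $\mathrm{Ric}(\bar\omega)+A\bar\omega\ge0$.

Given a function $H$, let $\hat\varphi$ be the solution [16] of $\bar\omega[\hat\varphi]^n=e^{H+A\hat\varphi}dV$. Put $\varphi_0=\hat\varphi-\sup\hat\varphi$, run the flow from $\varphi_0$, and let $\rho_0$ be the resulting density. From now on $\Delta$, $\nabla$ and $\sigma$ refer to $\omega_0$. Define
$$L=\Delta-\langle\nabla H,\nabla\,\cdot\,\rangle,\qquad w=e^{A\varphi_0-F_0},\qquad d\mathfrak m=w\,\omega_0^n=e^{A\varphi_0}dV.$$
Since $w$ is a constant multiple of $e^{-H}$, the operator $L$ is symmetric with respect to $\mathfrak m$, and $\Delta w=-w\,LH$. By the choice of $A$,
$$\mathrm{Ric}(\omega_0)=\mathrm{Ric}(\bar\omega)+A\bar\omega-dd^cH-A\omega_0\ge-dd^cH-A\omega_0.\tag{20}$$

For smooth $H$, put $h=\log\rho_0-A\varphi_0$. Then $f_0-(H-h)$ is constant, and $R\ge-\Delta H-An$ by (20). The bound $W\le C$ of A.1, at $t=0$, becomes
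$$LH\le2Lh+|\nabla h|^2+C,\tag{21}$$
where $C$ depends only on the reference flow.

**Lemma 11.** *For $\lambda=1$, there is a smooth solution $H$ of*
$$\varepsilon e^{A\varphi_0}LH-\varepsilon(e^H-1)=\lambda(\rho_0-\rho).\tag{22}$$

*Proof.* For $H\in C^{2,\gamma}$ and $\lambda\in[0,1]$, let $H'=\mathcal T(H,\lambda)$ solve the linear equation
$$\varepsilon e^{A\varphi_0}LH'-\varepsilon\frac{e^H-1}HH'=\lambda(\rho_0-\rho).$$
Let $k\ge2$. By the estimates of [16, 20] and Schauder theory, a bound on $H$ in $C^{k,\gamma}$ bounds $\varphi_0$ in $C^{k+2,\gamma}$, then $\rho_0$ in $C^{k-1,\gamma}$, and then $H'$ in $C^{k+1,\gamma}$. Each of these problems has a unique solution. So $\mathcal T$ is compact and continuous, $\mathcal T(\cdot,0)=0$, and its fixed points are smooth solutions of (22).

By the Leray–Schauder theorem [26, Theorem 11.6], it suffices to bound these solutions in $C^{2,\gamma}$, uniformly in $\lambda$. In the rest of this proof, constants may depend on $\varepsilon$ and $\rho$.

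**Bounds of order zero.** Integrating (22) gives $\int e^HdV=1$. At a maximum of $H$, (22) gives $\varepsilon(e^H-1)\le\sup\rho$, so $H\le C$. At a minimum of $\hat\varphi$ we have $H+A\hat\varphi\ge0$, so $\hat\varphi\ge-C$.

The set $\{e^H\ge\frac12\}$ has measure at least $c$, and $\varphi_0\ge-C$ on half of it. Since $\int e^{H+A\hat\varphi}dV=1$, we get $\sup\hat\varphi\le C$. Thus $\hat\varphi$ and $\varphi_0$ are bounded.

At a maximum of $h$, (21) gives $LH\le C$. By (22), we obtain everywhere
$$\lambda\rho_0\le e^{A\|\varphi_0\|_\infty}(\sup\rho+C_*),\tag{23}$$
where $C_*$ depends only on the reference flow. Hence $b:=LH$ is bounded.

Let $K=1+\|\varphi_0\|_\infty$. At a maximum of $w/(K+\varphi_0)$,
$$-b=\frac{\Delta w}w\le\frac{n-\sigma}{K+\varphi_0}.$$
So $\sigma\le C$ at that point, and $e^{-F_0}\le(\sigma/n)^n\le C$ there. Therefore $w\le C$ on $M$, and both $H$ and $F_0$ are bounded.

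**The gradient of $H$.** Let $P=|\nabla H|^2$. Write $\nabla^2H=U+U'$, where $U$ is invariant and $U'$ is anti-invariant under the complex structure. By (20), the Ricci tensor is at least $-U$, up to a bounded multiple of the metric. Bochner's formula for $L$ gives
$$\tfrac12LP\ge|U|^2+U'(\nabla H,\nabla H)+\langle\nabla H,\nabla b\rangle-CP.$$
Put $Z=e^{-H/2}P$. Since $\langle\nabla P,\nabla H\rangle=2(U+U')(\nabla H,\nabla H)$, the terms in $U'$ cancel:
$$\tfrac12e^{H/2}LZ\ge|U|^2-U(\nabla H,\nabla H)+\tfrac18P^2+\langle\nabla H,\nabla b\rangle-CP.$$
Let $e$ be a unit vector with $\nabla H=|\nabla H|e$, and let $x=U(e,e)$. We have $\mathrm{tr}\,U=P+b$. By complex invariance,
$$|U|^2\ge2x^2+\frac{(P+b-2x)^2}{2n-2}.$$
If $n=1$, the last term is absent and $2x=P+b$. Since $2x^2-xP+\frac18P^2=\frac12(2x-P/2)^2$, the Cauchy–Schwarz inequality gives
$$|U|^2-xP+\tfrac18P^2\ge\frac{(P/2+b)^2}{2n}.$$
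Therefore
$$LZ\ge cZ^2-C+2e^{-H/2}\langle\nabla H,\nabla b\rangle.$$
Multiply by $Z^q$, for an integer $q\ge1$, and integrate against $\mathfrak m$. After moving the derivative off $b$, we get
$$q\!\int Z^{q-1}|\nabla Z|^2+c\!\int Z^{q+2}\le C\!\int\big(Z^q+Z^{q+1}+qZ^{q-1/2}|\nabla Z|\big).$$
By Young's inequality, $P$ is bounded in every $L^q$, $q<\infty$.

**The trace of the metric.** Let $N=\mathrm{tr}_{\bar\omega}\omega_0$, so $N\ge c$. If $n=1$, then $N=e^{F_0}$ is bounded. If $n\ge2$, put $Y=\log N-A\varphi_0$. By (19) and the equality in (20),
$$\Delta Y\ge\frac{\Delta_{\bar\omega}H}N+\sigma-C.$$
Integrate this against $e^{qY}\omega_0^n$. The measure $N^{-1}e^{qY}\omega_0^n$ is a constant multiple of $e^{(q-1)Y+H}dV$, and $|\nabla\cdot|^2_{\bar\omega}\le N|\nabla\cdot|^2$. Integrating both Laplacians by parts gives
$$\int e^{qY}\big(q|\nabla Y|^2+\sigma\big)\omega_0^n\le\int e^{qY}\big(C+P+(q-1)\sqrt P\,|\nabla Y|\big)\omega_0^n.$$
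As $\sigma\ge cN^{1/(n-1)}$, it follows that
$$\int N^{q+1/(n-1)}dV\le C_q\int N^q(1+P)\,dV.$$
By Hölder's inequality, $N$ is bounded in every $L^q$, $q<\infty$.

**Higher derivatives.** We now have $\varphi_0$ bounded in $W^{2,q}$ and $|\nabla H|_{\bar\omega}^2\le NP$. So $F_0$ is bounded in every $W^{1,q}$. By Theorem 1 iii), $\varphi_0$ is bounded in $C^{2,\gamma}$. The equation $\Delta w=-bw$ then bounds $H$ in $C^{1,\gamma}$, and hence $\varphi_0$ in $C^{3,\gamma}$.

The metrics $\omega_t$ are therefore uniformly positive and uniformly Lipschitz in space on $[0,T]$. The coordinate density of $\mu_t$ solves a divergence-form parabolic equation with bounded coefficients. The De Giorgi–Nash estimate bounds a Hölder norm of $\rho_0$. By (22), $H$ is bounded in $C^{2,\gamma'}$ for some $\gamma'>0$, and then in $C^{3,\gamma'}$. ∎

### A.4 Proof of Lemma 7 [Density]

Smooth positive densities are dense among the probability densities in $L^p$, so we may assume that $\rho$ is one. We show that the flows given by Lemma 11 satisfy $\rho_0\to\rho$ in $L^p$ as $\varepsilon\to0$. Constants are now independent of $\varepsilon$. Equation (22) reads
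$$(\rho_0+\varepsilon e^H-\rho-\varepsilon)\,dV=\varepsilon\,LH\,d\mathfrak m=-\varepsilon\,\Delta w\;\omega_0^n,\qquad\int e^HdV=1.\tag{24}$$

**Uniform bounds.** Test (24) with $e^{-\alpha\varphi_0}$. Since $\Delta e^{-\alpha\varphi_0}\ge-\alpha n\,e^{-\alpha\varphi_0}$ and $\mathfrak m\le dV$,
$$\int e^{-\alpha\varphi_0}d\mu_0\le\int e^{-\alpha\varphi_0}(\rho+1+\alpha n)\,dV\le C.$$
So Proposition 6 applies.

Next test (24) with $w^{-3/2}$. This is an increasing function of $H$, so $\int w^{-3/2}LH\,d\mathfrak m\le0$. Using $\rho_0\ge ce^{F_0/2}$, we obtain
$$\int e^{2F_0}e^{-3A\varphi_0/2}dV\le C\int e^{3F_0/2}e^{-3A\varphi_0/2}dV.$$
By Young's inequality and Proposition 6 ii), $e^{F_0}$ is bounded in $L^2$. Hence $\varphi_0$ is bounded in a Hölder space. By (23), $\rho_0\le C$. By Proposition 6 iv), $\int|F_0|\,d\mu_0\le C$.

**Weak convergence.** For $K>1$, take a smooth convex function $\chi$ on $[0,\infty)$ with $\chi=0$ on $[0,K]$, $0\le\chi'\le1$, and $0\le r-\chi(r)\le2K$. For smooth $\xi$,
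$$\varepsilon\Big|\int\big(w-\chi(w)\big)\Delta\xi\;\omega_0^n\Big|\le C_\xi\,\varepsilon K\int\sigma\,\omega_0^n\le C_\xi\,\varepsilon K.$$
The measure $\varepsilon\,\Delta\chi(w)\,\omega_0^n$ has total mass zero. By (24) and convexity, it is bounded below by $-1_{\{w>K\}}(\rho_0+\varepsilon e^H)\,dV$. Since $w\le e^{-F_0}$, its total variation is at most
$$2\mu_0(\{w>K\})+2\varepsilon\le\frac C{\log K}+2\varepsilon.$$
Therefore
$$\Big|\int\xi(\rho_0-\rho)\,dV\Big|\le C_\xi\Big(\varepsilon K+\frac1{\log K}\Big).$$
Letting $\varepsilon\to0$ and then $K\to\infty$ shows that $\mu_0\to\nu$ weakly.

**Strong convergence.** By (21),
$$\int e^hLH\,d\mathfrak m\le-\int e^h|\nabla h|^2d\mathfrak m+C\int e^hd\mathfrak m\le C.$$
So testing (24) with $e^h=e^{-A\varphi_0}\rho_0$ gives
$$\int e^{-A\varphi_0}\rho_0(\rho_0-\rho)\,dV\le C\varepsilon.$$
The functions $e^{-A\varphi_0}\rho$ form a precompact subset of $C(M)$, so $\int e^{-A\varphi_0}\rho(\rho_0-\rho)\,dV\to0$. Subtracting, we get $\rho_0\to\rho$ in $L^2$. Since $\rho_0\le C$, the convergence holds in $L^p$. ∎

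### A.5 Proof of Lemma 8 [No final jump]

Normalise $\sup\varphi_0=0$, and let $X$ be the Brownian motion of the flow. For $t\le T/2$, put
$$\mathcal A_t=\int_0^t\sigma(r,X_{T-r})\,dr.$$
The increment $\xi(X_T)-\xi(X_{T-t})$ is bounded. Its drift and its quadratic variation are at most $C_\xi\mathcal A_t$. So it suffices to show that $\mathcal A_t\to0$ in probability, uniformly over the flows.

By (7), $\log v(T-s,X_s)+Cs$ is a submartingale on $[T/2,T]$. Since $\log v_0=\log\rho_0-F_0$, Proposition 6 iv) gives $\int\log^+\!v_0\,d\mu_0\le C$. By Doob's inequality, for $K>1$,
$$\mathbb P\Big(\sup_{r\le T/2}v(r,X_{T-r})>K\Big)\le\frac C{\log K}.$$
On the other hand,
$$\mathbb E\int_0^t\big(\sigma1_{\{v\le K\}}\big)(r,X_{T-r})\,dr\le K\int_0^t\!\!\int\sigma\,\omega_r^n\,dr\le CKt.$$
Hence, for every $\delta>0$,
$$\mathbb P(\mathcal A_t>\delta)\le\frac C{\log K}+\frac{CKt}\delta.$$
Taking $K=t^{-1/2}$ completes the proof. ∎
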